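# FedSEAT: Tight Guarantees for Ex Post Representation in Federated Assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated assemblies are citizens' assemblies linked by a directed acyclic graph, where each parent assembly is drawn from the members of its children. The selection lottery should provide *Individual Representation* (equal chances for all constituents of an assembly) and *Child Representation* (proportional seats for each child, in expectation and, after rounding down, in every draw). Halpern, Procaccia, Shapiro and Talmon obtained such guarantees on special graphs. Two questions remained: (i) *whether the requirements are compatible on every graph*; (ii) *how many seats a child must forgo if they are not*. We settle both. The requirements are incompatible for every assembly size $n\ge3$. With $m$ assemblies, each having at least $2n$ constituents, the optimal worst-case shortfall is $\Theta(\min\{n,\log m\})$ seats. The upper bound comes from a construction named FedSEAT, which keeps all requirements in expectation exact. Its assemblies share one random ordering, and each calibrates its own selection probabilities by mixing cost-sensitive rules.

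## 1 Introduction

A citizens' assembly is a randomly selected panel that deliberates on behalf of a population [6]. Halpern et al. [8] proposed to federate such panels. Assemblies of towns or interest groups form parent assemblies from their own members, and the parents may federate again. An assembly may have several parents, and populations may overlap.

Fairness is then required at two levels. *Individual Representation* gives all constituents of an assembly the same chance of a seat. *Child Representation* gives each child its proportional quota of the parent's seats. The quota should be met in expectation (ex ante), and its integer part should be met in every draw (ex post).

Halpern et al. achieved all of these properties on trees with disjoint leaves. On a larger, semi-laminar class they came within one seat. For general graphs they proved no ex post guarantee, although their solver found a lottery on every random instance on which it terminated. This leaves two problems, on which we know of no later progress. (i) *Compatibility on general graphs.* One assembly must supply all its parents, and they place different demands on its composition. (ii) *The optimal shortfall.* Repairing an unlucky draw changes the selection probabilities, and the change passes to every ancestor.

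We approach these problems with an idea from fair federated learning. FedFACT [11] observes that the statistics achievable by randomized predictors form a convex set. It meets linear fairness constraints by mixing cost-sensitive rules, and leaves the multipliers of local constraints with the clients. We carry this over from confusion matrices to selection probabilities. Our construction, **FedSEAT**, fixes a common core of members through a shared ordering. Each assembly then corrects its selection probabilities with its own multipliers, acting only outside the core.

Our contributions are the following.

- We answer the compatibility question negatively for every $n\ge3$. A child entitled to $\lfloor (n-1)/2\rfloor$ seats can be forced to receive none.
- We prove the first ex post guarantee for general graphs. The shortfall is $O(\log m)$, whatever the assembly size, depth or overlap. Individual and ex ante representation hold exactly.
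- We prove a matching lower bound, so the optimal shortfall is $\Theta(\min\{n,\log m\})$.

## 2 Related Work

**Sortition.** Algorithms for a single panel reconcile quotas with fair selection probabilities through discrepancy rounding [7] and column generation [6]. Kalayci and Micha [9] study sequences of panels. The closest work is [8], which introduced our model and used column generation in its experiments. Table 1 compares the guarantees.

**Table 1:** Ex post shortfall under exact individual and ex ante representation.

| Instances | Shortfall in seats | Source |
|---|---|---|
| Trees with disjoint leaves | $0$ | [8, Theorem 2] |
| Semi-laminar, under regularity conditions | at most $1$ | [8, Theorem 3] |
| All graphs, large membership classes | no guarantee | [8, Theorem 1] |
| All graphs, populations at least $2n$ | $\Theta(\min\{n,\log m\})$ in the worst case | this paper |

**Coordinated Sampling and Cost-Sensitive Reductions.** Drawing many samples from one random ordering is classical in survey sampling [2] and hashing [3], and it underlies [8, Theorem 1]. We also use systematic rounding [10]. The ex post results of [8] rely on dependent rounding such as that of [4]. Mixtures of cost-sensitive rules were used for fair classification by Agarwal et al. [1], and for simultaneous global and local constraints in [11]. We take this reduction from them. The new work lies in finding rules that solve each local cost-sensitive problem and keep the problems of all ancestors solvable.

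## 3 Preliminary

**Notation.** For a real function $\lambda$ on a finite set $U$, write $\lambda(S)=\sum_{i\in S}\lambda(i)$, $|\lambda|(S)=\sum_{i\in S}|\lambda(i)|$ and $\|\lambda\|=|\lambda|(U)/|U|$. We call $\lambda$ *centered* if $\lambda(U)=0$. For an event $E$, write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$, and let $\neg E$ be its complement.

**Federated assemblies [8].** An instance is a directed acyclic graph with $m\ge2$ nodes, together with an assembly size $n$. Each leaf $v$ has a finite population $N_v$ of at least $n$ people. The other nodes are *federations*, and the population of a federation is the union of its children's populations.

An *assignment* chooses $A_v\subseteq N_v$ with $|A_v|=n$ for every node. It must satisfy *inheritance*: each member of a federation's assembly belongs to the assembly of one of its children. A *lottery* is a distribution over assignments.

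**Quotas.** Put $\tau_v=n/|N_v|$. Let $\nu(i,f)$ count the children of $f$ whose population contains person $i$. The quota of a child $c$, measured in seats, is
$$q_{c,f}=\tau_f\sum_{i\in N_c}\frac1{\nu(i,f)}.$$
When $f$ is understood, let $X_c=\{i\in N_c:\nu(i,f)=1\}$ and $Z_c=N_c\setminus X_c$ be the exclusive and shared parts of $c$. Then
$$q_{c,f}\le \tau_f|X_c|+\tfrac12\tau_f|Z_c|. \tag{1}$$

**Definition 1 (Individual Representation).** $\mathbb P(i\in A_v)=\tau_v$ for every node $v$ and every $i\in N_v$.

**Definition 2 (Child Representation).** A lottery has *ex ante representation* if $\mathbb E|A_f\cap A_c|\ge q_{c,f}$ on every edge. Its *shortfall* is the least integer $d\ge0$ such that $|A_f\cap A_c|\ge\lfloor q_{c,f}\rfloor-d$ on every edge, with probability one. *Ex post representation* means shortfall zero.

## 4 Methodology

### 4.1 Fair Lotteries as Mixtures of Cost-Sensitive Rules

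We begin with the standard duality behind the construction. It replaces exact equality of many probabilities by one inequality for each multiplier vector. The proof is in Appendix A.1.

**Proposition 1.** *Let $S_1,\dots,S_p$ be random subsets of a finite set $U$. Some mixture of them includes all members of $U$ with the same probability if and only if every centered $\lambda$ has $\mathbb E\lambda(S_k)\ge0$ for some $k$.*

We call such a mixture a *calibrated rule*. Our rules will use $\lambda$ only to compare people, with ties broken in a fixed order. There are therefore finitely many of them.

### 4.2 Logarithmic Shortfall via a Shared Core and Local Calibration

**Assumption 1.** Every node has $|N_v|\ge2n$.

For comparison, [8, Theorem 3] assumes $|N_v|\ge4n$. We fix the following constants, which are not optimized:
$$\alpha=10^{-2},\quad \beta=10^{-3},\quad K=10^4,\quad \varepsilon=10^{-12},\quad \gamma=\varepsilon/20,\quad \eta=\varepsilon^4.$$
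Let $D=\lceil20\gamma^{-2}\ln(40m^2/\eta)\rceil=O(\log m)$. The construction is for $n\ge D$. Smaller $n$ is handled directly in Appendix A.4.

**Shared marks.** Each person $i$ independently receives a *mark*, consisting of a uniform time $t_i\in[0,1]$ and an independent uniform color in $\{1,2\}$. Write $U[s]=\{i\in U:t_i\le s\}$. Put $h=\lfloor(1-\varepsilon)n/2\rfloor$ and $w=n-2h$, so that $\varepsilon n\le w\le1.1\varepsilon n$.

The *core* $C_v$ consists of the $h$ earliest people of each color in $N_v$, or all people of a color that has fewer than $h$. Cores are consistent along edges:
$$C_f\cap N_c\subseteq C_c. \tag{2}$$

**Splitting a population.** Fix a node $v$ and write $\tau=\tau_v$. A child $c$ is *large* if $|N_c|>(1-10\varepsilon)|N_v|$. We split $N_v$ into three parts.

- $R$ contains the people who belong to no large child. If $v$ has no large child, and in particular if it is a leaf, then $R=N_v$.
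- If $v$ has a large child, fix a largest one, called the *main child*. Its population is $H$, and we put $Y=N_v\setminus H$.
- $J=Y\setminus R$ contains everyone else. For each $j\in J$, fix a large child $c(j)$ containing $j$.

If $\tau|R|\ge D$, we cut $R$ into *strata*. Each $X_c$ with $c$ not large and $\tau|X_c|\ge D$ is a stratum. The remainder $R'$ of $R$ is a further stratum if $\tau|R'|\ge D$, and otherwise it is merged into one of the other strata. Every stratum $U$ then has $\tau|U|\ge D$.

**Good marks.** The *test sets* of $v$ are $N_v$, $R$, $R'$, $Y$, the strata, and the sets $Z_c$, whenever these are defined. For each test set $U$ and each $s\in\{\alpha,\,1-2\varepsilon,\,1-\varepsilon/2,\,1+\varepsilon/2\}$, we test whether
$$|U[s\tau]|\ \text{ is within }\ \gamma\max\{\tau|U|,D\}\ \text{ of its mean.} \tag{3}$$
For $U=N_v$ we also test the count of each color, with the same tolerance. Let $\mathcal G_v$ be the event that all tests of $v$ and its descendants pass. It depends only on the marks in $N_v$. Put $\mathcal G=\bigcap_v\mathcal G_v$.

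> **Algorithm 1: FedSEAT**
>
> Draw the marks conditioned on $\mathcal G$. For each node $v$, children first:
>
> 1. **Part $R$.** If $\tau|R|<D$, seat each $i\in R$ with $t_i\le\theta_i$. Otherwise round the numbers $\tau|U|$ systematically to integers $s_U$. In each stratum $U$, seat $U[(1-\varepsilon/2)\tau]$ and use a calibrated rule to complete it to $s_U$ people from $U[(1+\varepsilon/2)\tau]$. If $v$ has no large child, this completes $A_v$.
> 2. **Part $J$.** Seat $C_v\cap J$. Let $Q=\{j\in J:j\in A_{c(j)}\setminus C_v\}$. If $|Q|\le\varepsilon n/4$, seat each $j\in Q$ independently with probability $p_j$.
> 3. **Part $H$.** Let $B$ be the set seated so far, and let $c$ be the main child. Use a calibrated rule to remove $|B|$ members of $A_c\setminus C_v$ from $A_c$, and seat the rest.
>
> **Return** $(A_v)_v$.

Systematic rounding lays intervals of lengths $\tau|U|$ end to end and counts the points of a uniformly shifted integer grid in each. Thus $\mathbb Es_U=\tau|U|$, and each $s_U$, as well as their sum, is the floor or ceiling of its mean.

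**Proposition 2.** *Under Assumption 1 and $n\ge D$, the thresholds $\theta_i\in[(1-\varepsilon/2)\tau,(1+\varepsilon/2)\tau]$, the probabilities $p_j$ and the calibrated rules can be chosen so that Algorithm 1 always returns an assignment with $C_v\subseteq A_v$ for all $v$, and satisfies individual representation exactly.*

The proof is in Appendix A.3. It gives our main guarantee, proved in Appendix A.4.

**Theorem 3.** *Every instance satisfying Assumption 1 has a lottery with individual representation, ex ante representation, and shortfall at most $\min\{n,4D\}$.*

### 4.3 Impossibility and a Matching Lower Bound

A parent with the same population as one of its children must retain all of that child's exclusive members. Many such parents together impose more conditions than one assembly can meet. The next theorem, proved in Appendix A.5, makes this precise.

**Theorem 4.** *In each case below there is an instance on which every lottery with individual representation has shortfall at least $d$.*

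1. *$n\ge3$ and $d=\lfloor(n-1)/2\rfloor$.*
2. *$d$ is any integer with $1\le d\le n/4$. Here the instance has at most $2^{8d}$ nodes.*

*These instances have depth two and pairwise disjoint leaves, and they satisfy Assumption 1.*

Part 1 answers the compatibility question. Part 2 with $d=\min\{\lfloor n/4\rfloor,\lfloor\frac18\log_2m\rfloor\}$, combined with Theorem 3, determines the optimal shortfall.

**Corollary 5.** *Let $n\ge4$ and $m\ge256$. Over instances with at most $m$ nodes that satisfy Assumption 1, the smallest shortfall that can be guaranteed together with individual and ex ante representation is $\Theta(\min\{n,\log m\})$.*

### 4.4 Discussion

**Why the shortfall does not grow with $n$.** Seating the $n$ earliest people of each population leaves fluctuations of order $\sqrt n$. Strata remove these fluctuations for exclusive members. A shared core member counts fully for each child containing that person, but adds at most one half to its weighted population. This surplus absorbs the remaining fluctuations.

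**Why depth does not matter.** Each node restores exact selection probabilities before its parents are processed. Members outside the core are also removed at a rate proportional to the growth of the population. This keeps the correlations between assemblies bounded along arbitrarily long chains.

## 5 Conclusion

Individual and ex post representation are incompatible in general federated assemblies, and the optimal shortfall is $\Theta(\min\{n,\log m\})$ seats. The upper bound combines one shared ordering with a cost-sensitive calibration problem at each node.

## A Proofs and Discussion for Section 4

### A.1 Proof of Proposition 1

Let $x_k$ be the orthogonal projection of $(\mathbb P(i\in S_k))_{i\in U}$ onto the centered vectors. A mixture equalizes the inclusion probabilities exactly when the corresponding convex combination of the $x_k$ is zero. By separation, zero lies outside their convex hull exactly when some centered $\lambda$ has $\langle\lambda,x_k\rangle<0$ for all $k$. Finally, $\langle\lambda,x_k\rangle=\mathbb E\lambda(S_k)$. ∎

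We will also use the following fact. If $\lambda$ is centered and $(a,a')$ is a uniform pair of distinct members of $U$, then
$$\mathbb E|\lambda(a)-\lambda(a')|\ge\|\lambda\|. \tag{4}$$
For independent $a,a'$ this is Jensen's inequality, and excluding $a=a'$ can only increase the mean.

### A.2 Two Lemmas on the Marks

In Appendices A.2–A.4, $\mathbb P$ and $\mathbb E$ refer to *unconditioned* marks, and $\mathbb P^*=\mathbb P(\,\cdot\mid\mathcal G)$. Let $\mathcal G^r$ be the set of mark vectors that stay in $\mathcal G$ however the marks of at most $r$ people are changed. Thus $\mathcal G^0=\mathcal G$.

A set $S\subseteq U$ determined by the marks is *$U$-symmetric* if permuting the marks within $U$ permutes $S$ in the same way. Such a set contains all members of $U$ with equal $\mathbb P$-probability.

**Lemma A.1.**

(a) *$\mathbb P(\mathcal G^4)\ge1-\eta$, and $\mathbb P(\neg\mathcal G\mid t_i,t_j)\le\eta$ for all people $i,j$.*

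(b) *On $\mathcal G_v$, we have $|C_v|=2h$ and $N_v[(1-2\varepsilon)\tau_v]\subseteq C_v\subseteq N_v[(1-\varepsilon/2)\tau_v]$.*

(c) *If $S$ is $U$-symmetric and $i\in U$, then $\mathbb P(i\in S,\neg\mathcal G^r)\le\mathbb E[|S|;\neg\mathcal G^{r+2}]/|U|$. In particular, $\mathbb P(i\in C_v,\neg\mathcal G^2)\le\eta\tau_v$.*

(d) *$(1-\eta)s\le\mathbb P^*(t_i\le s)\le s/(1-\eta)$ for $s\in[0,1]$. For $i\in N_v$, we have $(1-3\varepsilon)\tau_v\le\mathbb P^*(i\in C_v)<\tau_v$.*

*Proof.* (a) There are at most $20m^2$ tests. Each concerns a binomial count with mean at most $2M$, where $M=\max\{\tau|U|,D\}$. Bernstein's inequality [5] bounds the probability that a binomial count with mean $\mu$ deviates by at least $x$ by $2\exp(-x^2/(2\mu+2x/3))$. For $x=\gamma M/2$ this is at most $2e^{-\gamma^2D/20}\le\eta/(20m^2)$.

If no such deviation occurs, then $\mathcal G^4$ holds, because $\gamma D/2\ge4$. Overwriting $t_i$ and $t_j$ with any fixed values sends $\mathcal G^4$ into $\mathcal G$, which proves the conditional bound.

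(b) Each color has at most $(1-2\varepsilon)n/2+\gamma n\le h$ people before the first threshold. It has at least $(1-\varepsilon/2)n/2-\gamma n\ge h$ people before the second.

(c) Swapping the marks of $i$ and $i'\in U$ preserves $\mathbb P$ and sends $\{i\in S,\neg\mathcal G^r\}$ into $\{i'\in S,\neg\mathcal G^{r+2}\}$. Average over $i'$. The last claim uses $|C_v|\le n$ and (a).

(d) Integrate the conditional bound in (a) to get the first claim. The second follows from the first and (b). ∎

Call an event $E$ *$\tau$-late for $i$* if it implies $t_i>(1-12\varepsilon)\tau$ and, for every $j\ne i$,
$$\mathbb P(E\mid t_i,t_j)\le2\big((1+\varepsilon)\tau/t_i\big)^{\beta/\varepsilon}.$$

**Lemma A.2.** *Let $i\ne j$, and let $E$ be $\tau$-late for $i$. Then*
$$\mathbb P(E,\neg\mathcal G\mid t_j)\le\sqrt\eta\,K\varepsilon\tau.$$
*If also $E'$ is $\tau'$-late for $j$, then $\mathbb P(E\cap E')\le K^2\varepsilon^2\tau\tau'$.*

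*Proof.* Define $g_\tau(t)$ to be $0$ up to $(1-12\varepsilon)\tau$, then $1$ up to $(1+\varepsilon)\tau$, and $\sqrt2((1+\varepsilon)\tau/t)^{\beta/(2\varepsilon)}$ afterwards. Then $\mathbb P(E\mid t_i,t_j)\le g_\tau(t_i)^2$, and
$$\int_0^\infty g_\tau(t)\,dt=13\varepsilon\tau+\frac{\sqrt2(1+\varepsilon)\tau}{\beta/(2\varepsilon)-1}\le K\varepsilon\tau.$$
The probability of an intersection of two events is at most the geometric mean of their probabilities. Given $t_i$ and $t_j$, the two intersections in the lemma therefore have probabilities at most $g_\tau(t_i)\sqrt\eta$ and $g_\tau(t_i)g_{\tau'}(t_j)$. Integrating proves both claims. ∎

### A.3 Proof of Proposition 2

We run the algorithm on unconditioned marks and put $A_v=\emptyset$ when $\mathcal G_v$ fails. In that case $B$ and $Q$ are also empty. Each node has private coins, independent of the marks and of all other coins. Its thresholds, probabilities and mixture weights are constants determined by the instance. Hence $A_v$ depends only on the marks in $N_v$ and the coins of $v$ and its descendants.

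We prove three statements by induction, children first.

- **(I1)** On $\mathcal G_v$, we have $|A_v|=n$ and $C_v\subseteq A_v\subseteq N_v$, and inheritance holds at $v$.
- **(I2)** $\mathbb P^*(i\in A_v)=\tau_v$ for all $i\in N_v$.
- **(I3)** Let $\omega_v(j)=2$ if $j\in N_v$, and $\omega_v(j)=1$ otherwise. For $i\in N_v$ and any person $j\ne i$,
$$\mathbb P(i\in A_v\mid t_i,t_j)\le\omega_v(j)\big((1+\varepsilon)\tau_v/t_i\big)^{\beta/\varepsilon}.$$

Fix $v$ and write $\tau=\tau_v$. Statement (I3) needs proof only for $t_i>(1+\varepsilon)\tau$. On $\mathcal G_v$, such a person is outside $C_v$.

#### A.3.1 Part $R$

Step 1 seats a set $B_R$ with
$$R[(1-\varepsilon/2)\tau]\subseteq B_R\subseteq R[(1+\varepsilon/2)\tau]. \tag{5}$$
This set contains $C_v\cap R$, and (I3) holds on $R$.

If $v$ is a federation, each $i\in B_R$ belongs to a child $c$ that is not large. Then
$$t_i\le(1+\varepsilon/2)(1-10\varepsilon)\tau_c\le(1-2\varepsilon)\tau_c,$$
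so $i\in C_c\subseteq A_c$. Thus inheritance holds on $R$.

If $\tau|R|<D$, Lemma A.1(d) and continuity give a threshold $\theta_i$ in the stated range with $\mathbb P^*(t_i\le\theta_i)=\tau$.

Otherwise fix a stratum $U$, and put $\mu=\tau|U|\ge D$ and $k=\lceil\varepsilon\mu/4\rceil$. Let
$$I=U[(1-\varepsilon/2)\tau],\qquad W=U[(1+\varepsilon/2)\tau]\setminus I.$$
Let $\mathcal T\supseteq\mathcal G_v$ be the event that the tests of $U$ at $v$ pass. On $\mathcal T$, both $s_U-|I|$ and $|I|+|W|-s_U$ are at least $(\varepsilon/2-\gamma)\mu-1\ge k$.

For a centered $\lambda$ on $U$, define the following rule on $\mathcal T$. Shuffle $W$ and arrange its first $2k$ members in pairs. Select $I$, the member of each pair with larger $\lambda$, and the next $s_U-|I|-k$ members of $W$. Call the selected set $B_U$.

The event $\mathcal T$ is invariant under permutations of $U$. Given $\mathcal T$, the unpaired selections therefore contribute zero to $\lambda(B_U)$ in expectation, and each pair is uniform. By (4),
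$$\mathbb E[\lambda(B_U);\mathcal T]\ge(1-\eta)k\|\lambda\|/2.$$
By (5) and Lemma A.1(a), $\mathbb E[|\lambda|(B_U);\mathcal T\setminus\mathcal G]\le2\eta\mu\|\lambda\|$. Hence
$$\mathbb E[\lambda(B_U);\mathcal G]\ge\big((1-\eta)\varepsilon/8-2\eta\big)\mu\|\lambda\|\ge0.$$
Proposition 1, applied under $\mathbb P^*$, gives a mixture with equal inclusion probabilities. They sum to $\mathbb Es_U=\tau|U|$, so each equals $\tau$.

If $v$ has no large child, then $\tau|R|=n\ge D$ and $\sum_Us_U=n$, and the induction step is complete. From now on $v$ has a main child. Put $y=|Y|/|N_v|<10\varepsilon$.

#### A.3.2 Part $J$

Fix $j\in J$ and write $c=c(j)$. Since the main child is a largest child,
$$y\le\tau_c/\tau-1\le11\varepsilon. \tag{6}$$
The event $j\in Q$ implies $j\in A_c$ and $t_j>(1-2\varepsilon)\tau\ge(1-12\varepsilon)\tau_c$. By (I3) at $c$, it is $\tau_c$-late for $j$.

Let $o_j=\mathbb P^*(j\in Q,\ |Q|>\varepsilon n/4)$. On this event, $Q$ has at least $\varepsilon n/5$ other members. Lemma A.2 and (6) give
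$$o_j\le\frac5{\varepsilon n}\sum_{j'\in J\setminus\{j\}}\mathbb P^*(j,j'\in Q)\le\frac{5}{\varepsilon n}\,|Y|\cdot2K^2\varepsilon^2\tau^2=10K^2\varepsilon\tau y\le\frac{\tau_c-\tau}2.$$

Put $\pi_j=\mathbb P^*(j\in C_v)$, so that $0<\tau-\pi_j\le3\varepsilon\tau$. By (2) and the induction hypothesis, $\mathbb P^*(j\in Q)=\tau_c-\pi_j$. Choose
$$p_j=\frac{\tau-\pi_j}{\tau_c-\pi_j-o_j}.$$
With $u=\tau_c/\tau-1\le11\varepsilon$, we obtain
$$1/p_j\ge1+u/(6\varepsilon)\ge e^{\beta u/\varepsilon}\ge(\tau_c/\tau)^{\beta/\varepsilon}. \tag{7}$$
In particular, $p_j$ is a probability, and $j$ is seated with $\mathbb P^*$-probability exactly $\tau$.

When $j\notin C_v$, it is seated only if $j\in A_c$ and its independent coin succeeds. So (7) and (I3) at $c$ give (I3) for $j$ at $v$. Inheritance holds on $J$ by (2) and the definition of $Q$.

We have now built $B\subseteq Y$, which contains $C_v\cap Y$ on $\mathcal G_v$. For every $j\in Y$, we have $\mathbb P^*(j\in B)=\tau$, and the event $j\in B\setminus C_v$ is $\tau$-late for $j$. Let $z=|B\setminus C_v|$. By (3), (5) and Lemma A.1(b),
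$$z\le(25\varepsilon^2n+2\gamma n)+\varepsilon n/4\le w/2. \tag{8}$$

#### A.3.3 Part $H$

Let $c$ now denote the main child. Define its *reserve* $F=A_c\setminus C_c$ and its *released* members $S=C_c\setminus C_v$. The reserve has size $w$ on $\mathcal G_c$ and is empty otherwise. The event $i\in F$ is $\tau_c$-late for $i$. Since $|C_c|\le|C_v|$, (2) gives $|S|\le|C_v\cap Y|$, with equality on $\mathcal G_v$.

Let $\kappa_\chi$ count the people of color $\chi$ in $Y[\alpha\tau]$, and put $\kappa=\kappa_1+\kappa_2$. These counts depend only on the marks in $Y$. They are therefore independent of the marks in $H$ and of $A_c$, taken jointly. On $\mathcal G_v$, we have $\kappa\le10\alpha\varepsilon n+\gamma n\le w/2$.

Let $a^\chi_l$ be the $l$-th latest member of color $\chi$ in $C_c$. We claim that
$$a_l^\chi\in S\quad\text{on }\mathcal G_c,\text{ whenever } l\le\min\{\kappa_\chi,w\}. \tag{9}$$
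Indeed, at most $\alpha n/2+\gamma n<h-w$ people of color $\chi$ in $H$ have time at most $\alpha\tau_c$. So $a_l^\chi$ comes after the $\kappa_\chi$ people counted in $Y$. Its rank within its color in $N_v$ is thus at least $h-l+1+\kappa_\chi>h$.

Put $S'=S\cap\{a_l^\chi:\chi\in\{1,2\},\ l\le\kappa_\chi\}$. On $\mathcal G_v$ this set has $\kappa$ members.

**The cost-sensitive rule.** Fix a centered $\lambda$ on $H$. On $\mathcal G_v$, pair the members of $S'$ with distinct uniformly random members of $F$. Then pick $z$ further members of $F$ uniformly at random, which is possible because $\kappa+z\le w$. The removed set $O$ consists of

- all of $S\setminus S'$;
- the $z$ further members of $F$;
- one member of each pair, namely the one with larger $\lambda$ with probability $3/4$, and the other one otherwise.

Then $|O|=|S|+z=|B|$, and $O$ avoids $C_v$. Hence $A_v=B\cup(A_c\setminus O)$ satisfies (I1).

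**Verification of (I3).** On $\mathcal G_v$, given the marks and all earlier coins, each member of $A_c\setminus C_v$ is removed with probability at least $\kappa/(4w)$. For $i\in H$ with $t_i>(1+\varepsilon)\tau$, independence gives
$$\mathbb P(i\in A_v\mid t_i,t_j)\le\mathbb P(i\in A_c\mid t_i,t_j)\;\mathbb E[e^{-\kappa/(4w)}\mid t_j].$$
Each person in $Y\setminus\{j\}$ contributes to the last expectation the factor
$$\rho=1-\alpha\tau(1-e^{-1/(4w)})\in[\tfrac12,\ e^{-\alpha\tau/(8w)}].$$
Since $\tau|Y|=ny$ and $w\le1.1\varepsilon n$,
$$\rho^{|Y|}\le e^{-\alpha y/(8.8\varepsilon)}\le(1-y)^{\beta/\varepsilon}=(\tau/\tau_c)^{\beta/\varepsilon}.$$
If $j\in Y$, the missing factor costs at most $2$, and in that case $\omega_c(j)=1$ and $\omega_v(j)=2$. So (I3) at $c$ implies (I3) on $H$. This holds for every $\lambda$, and hence for every mixture of the rules.

**Verification of (I2).** We will show that $\mathbb E[\lambda(O);\mathcal G]\ge0$. Proposition 1 then gives a mixture that removes all $i\in H$ with the same $\mathbb P^*$-probability. Since $|O|=|B|$, that probability is $\tau|Y|/|H|=\tau_c-\tau$, which proves (I2).

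Put $\Phi(a)=\frac1w\sum_{b\in F}|\lambda(a)-\lambda(b)|$. On $\mathcal G_v$, the mean of $\lambda(O)$ over the coins of this step is
$$\underbrace{\lambda(S)-\tfrac12\lambda(S')}_{T_1}+\underbrace{\frac{\kappa\lambda(F)}{2w}}_{T_2}+\underbrace{\frac{z\lambda(F)}w}_{T_3}+\underbrace{\frac14\sum_{a\in S'}\Phi(a)}_{T_4}.$$
We measure each term against $\Lambda=\tau|Y|\,\|\lambda\|$. Note that $\tau_c|\lambda|(H)=n\|\lambda\|$.

*First term.* Both $S$ and $S'$ are $H$-symmetric, so $\mathbb ET_1=0$. Applying Lemma A.1(c) twice gives
$$\mathbb P(i\in S,\neg\mathcal G)\le\frac{\mathbb E[|C_v\cap Y|;\neg\mathcal G^2]}{|H|}\le\frac{\eta\tau|Y|}{|H|}.$$
Since $|T_1|\le|\lambda|(S)$, it follows that
$$|\mathbb E[T_1;\mathcal G]|\le\mathbb E[|\lambda|(S);\neg\mathcal G]\le\eta\Lambda. \tag{10}$$

*Second term.* Lemma A.2 gives
$$\mathbb E[|\lambda|(F);\neg\mathcal G]\le\sqrt\eta K\varepsilon n\|\lambda\|,\qquad\frac1w\mathbb E[\kappa|\lambda|(F);\neg\mathcal G]\le\sqrt\eta K\Lambda. \tag{11}$$
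For the second inequality, expand $\kappa=\sum_{j\in Y}\mathbf 1[t_j\le\alpha\tau]$ and condition on $t_j$ in each summand.

By (I2) at $c$, $\mathbb E[\lambda(A_c);\mathcal G]=0$. By symmetry and Lemma A.1(c), $|\mathbb E[\lambda(C_c);\mathcal G]|\le\eta n\|\lambda\|$. Together with (11), these give
$$|\mathbb E\lambda(F)|\le(\eta+\sqrt\eta K\varepsilon)n\|\lambda\|.$$
Independence gives $\mathbb E[\kappa\lambda(F)]=\alpha\tau|Y|\,\mathbb E\lambda(F)$. Subtracting the contribution of $\neg\mathcal G$ with (11), we obtain
$$|\mathbb E[T_2;\mathcal G]|\le(\eta/\varepsilon+K\sqrt\eta)\Lambda\le\varepsilon\Lambda.$$

*Third term.* Apply Lemma A.2 to the events $i\in F$ and $j\in B\setminus C_v$:
$$|\mathbb E[T_3;\mathcal G]|\le\frac1{\varepsilon n}\sum_{i\in H}\sum_{j\in Y}|\lambda(i)|\,K^2\varepsilon^2\tau_c\tau=K^2\varepsilon\Lambda.$$

*Fourth term.* Define
$$\Gamma=\sum_{\chi=1}^2\ \sum_{l\le\min\{\kappa_\chi,w\}}\Phi(a_l^\chi)\ \text{ on }\mathcal G_c,\qquad\Gamma=0\ \text{ otherwise}.$$
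On $\mathcal G$ we have $T_4=\Gamma/4$. The counts $\kappa_1$ and $\kappa_2$ have the same law. Independence and the triangle inequality therefore give
$$\begin{aligned}\mathbb E\Gamma&=\sum_{l\le w}\mathbb P(\kappa_1\ge l)\,\mathbb E[\Phi(a_l^1)+\Phi(a_l^2);\mathcal G_c]\\&\ge\sum_{l\le w}\mathbb P(\kappa_1\ge l)\,\mathbb E\big[|\lambda(a_l^1)-\lambda(a_l^2)|;\mathcal G\big].\end{aligned}$$

Any ordered pair of distinct people in $H$ can be sent to any other by a permutation of $H$ that moves at most four people. Such a permutation of the marks sends $\mathcal G^4$ into $\mathcal G$. Averaging over the starting pair shows that, for all distinct $i,i'\in H$,
$$\mathbb P\big((a_l^1,a_l^2)=(i,i'),\ \mathcal G\big)\ge\frac{1-\eta}{|H|(|H|-1)}.$$
By (4), each expectation in the last sum is at least $(1-\eta)\|\lambda\|$. By Lemma A.1(a),
$$\sum_{l\le w}\mathbb P(\kappa_1\ge l)=\mathbb E\min\{\kappa_1,w\}\ge\mathbb E[\kappa_1;\mathcal G]\ge(1-\eta)\alpha\tau|Y|/2.$$
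Hence $\mathbb E\Gamma\ge\alpha\Lambda/3$.

By (9), $\Gamma\le|\lambda|(S)+\kappa|\lambda|(F)/w$. So (10) and (11) give $\mathbb E[\Gamma;\neg\mathcal G]\le(\eta+K\sqrt\eta)\Lambda$, and therefore $\mathbb E[T_4;\mathcal G]\ge\alpha\Lambda/16$.

Adding the four terms,
$$\mathbb E[\lambda(O);\mathcal G]\ge\big(\alpha/16-\eta-\varepsilon-K^2\varepsilon\big)\Lambda\ge0,$$
because $\alpha/16=6.25\cdot10^{-4}$ and $K^2\varepsilon=10^{-4}$. This completes the induction. Statements (I1) and (I2) prove the proposition. ∎

### A.4 Proof of Theorem 3

The shortfall of any lottery is at most $n$. If $n<D$, seat the $n$ earliest people of each population. This satisfies inheritance and individual representation, and $\mathbb E|A_f\cap A_c|=\tau_f|N_c|\ge q_{c,f}$.

Suppose that $n\ge D$, and use the lottery of Proposition 2. Fix a federation $f$ and a child $c$, and write $\tau=\tau_f$. Inheritance gives $A_f\cap X_c\subseteq A_c$, and (2) gives $C_f\cap Z_c\subseteq A_f\cap A_c$. Hence
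$$|A_f\cap A_c|\ge|A_f\cap X_c|+|C_f\cap Z_c|. \tag{12}$$

**Ex ante representation.** By individual representation and Lemma A.1(d), the right side of (12) has $\mathbb P^*$-mean at least $\tau|X_c|+(1-3\varepsilon)\tau|Z_c|$. By (1), this is at least $q_{c,f}$.

**Shortfall.** On $\mathcal G$, Lemma A.1(b) and (3) give
$$|C_f\cap Z_c|\ge(1-2\varepsilon)\tau|Z_c|-\gamma\max\{\tau|Z_c|,D\}\ge\tfrac12\tau|Z_c|-D. \tag{13}$$
There are three cases.

*The child $c$ is not large.* We claim that $|A_f\cap X_c|\ge\tau|X_c|-2D-1$. This is trivial if $\tau|X_c|<D$. Otherwise the stratum containing $X_c$ receives at least $\tau|X_c|-1$ seats. If $R'$ was merged into it, at most $2D$ of these seats go to $R'$, by (3) and (5). The claim follows. With (1), (12) and (13), it gives $|A_f\cap A_c|\ge q_{c,f}-4D$.

*The child $c$ is the only large child.* Then $J$ is empty, and Step 1 gives $|B|\le\tau|Y|+2D$. All other members of $A_f$ come from $A_c$. Therefore
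$$|A_f\cap A_c|\ge n-|B|\ge\tau|N_c|-2D\ge q_{c,f}-2D.$$

*The child $c$ is one of several large children.* Then $|X_c|<10\varepsilon|N_f|$ and $|Z_c|>(1-20\varepsilon)|N_f|$. By (1), $q_{c,f}\le0.6n$. The first inequality in (13) gives $|C_f\cap Z_c|\ge0.9n$, so the quota is met. ∎

### A.5 Proof of Theorem 4

Take integers $p>n$ and $1\le r\le p$, and put $s=\lfloor nr/p\rfloor<r$. Divide a population $N$ into $p$ equal blocks of at least $2n$ people each. Let $V$ be the union of the first $r$ blocks. Each of these $r$ blocks is a leaf, and $N\setminus V$ is one more leaf if it is nonempty. A federation $g$ has all leaves as children.

For every union $T$ of $r-s$ blocks of $V$, add two federations. The children of $c_T$ are the blocks of $T$, and the children of $f_T$ are $g$ and $c_T$. The graph has at most $r+2+2\binom rs$ nodes. Every person in $T$ belongs to both children of $f_T$, so
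$$q_{c_T,f_T}=\frac{n(r-s)}{2p}.$$

Consider a lottery with individual representation. For $i\notin T$, inheritance shows that $i\in A_{f_T}$ implies $i\in A_g$. Both events have probability $n/|N|$, so they coincide almost surely. Thus every assignment in the support satisfies
$$A_g\setminus T\subseteq A_{f_T}\quad\text{for all }T. \tag{14}$$

Since $\mathbb E|A_g\cap V|=nr/p$, some assignment in the support has $|A_g\cap V|\le s$. In it, $A_g$ misses at least $r-s$ blocks of $V$, so it is disjoint from some $T$. By (14), $A_{f_T}=A_g$, and $c_T$ receives no seat. The shortfall is therefore at least $\lfloor n(r-s)/(2p)\rfloor$.

For part 1, take $p=r=n^2$. Then $s=n$, and the quota is $(n-1)/2$.

For part 2, take $p=2n$ and $r=8d$. Then $s=4d$, the quota is $d$, and the number of nodes is at most $8d+2+2\binom{8d}{4d}\le2^{8d}$. ∎

**Discussion on equal populations.** The impossibility persists when every child is strictly smaller than its parent. Give each $c_T$ an additional leaf of $2n$ new people, which can only increase its quota. The expected number of members of $A_g\setminus T$ missing from $A_{f_T}$ is then at most $2n^2/|N|$. As the blocks grow, (14) holds with probability tending to one.

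By Markov's inequality, $|A_g\cap V|\le s$ has probability at least $1-nr/(p(s+1))>0$, whatever the block size. For large blocks, both events therefore occur together with positive probability, and the same argument applies.

## B Limitations

Theorem 3 is an existence result. We do not give a polynomial-time algorithm for computing the calibrated mixtures, and we report no experiments. The constant in $D$ is far too large to give a useful guarantee at practical assembly sizes, so the theorem determines only the order of the optimal shortfall. On laminar and semi-laminar instances, the bounds of [8] remain sharper. The upper bound also does not cover populations of size between $n$ and $2n$.
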